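# Wald tests on invariant subspaces of non-diagonalizable matrices: a proof by telescoping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Simons (2023) that the Wald statistic for an invariant subspace of an estimated, possibly non-diagonalizable matrix is asymptotically chi-squared. The proof applies the factorization of $x^k-y^k$ to one polynomial that separates the eigenvalues of interest from the rest. It uses no derivative, perturbation expansion, implicit function or contour integral. The estimated bases need not converge, and any generalized inverse may be used. The accompanying $t$-tests and the test for singular subspaces follow in a few lines.

## 1. Introduction

This paper gives an elementary proof of the main result of Simons (2023, Theorem 1). That result extends the eigenvector test of Tyler (1981) from symmetrizable matrices to matrices with complex eigenvalues and arbitrary Jordan structure, such as adjacency matrices of directed networks.

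The original proof uses the delta method. It obtains smoothness of the subspace from the implicit function theorem, following Duffy and Simons (2020, Lemma B.1), and takes the derivative from the expansion of Sun (1991). It then bounds a remainder, proves consistency of each factor of the Jacobian, and counts ranks. The other standard way to the derivative is the contour integral of Kato (1995). Greenbaum, Li and Overton (2020) present both methods for a simple eigenvalue. After either, one must still control the estimated Jacobian and the generalized inverse of a singular covariance estimate, for which consistency of the estimate is not enough (Andrews, 1987).

Our starting point is that, under the null hypothesis, the tested directions annihilate the image of the subspace under *every* polynomial in the population matrix. This includes polynomials chosen from the data. We choose the one that gives the sample spectral projector. A telescoping sum then writes the quantity under test exactly as a convergent matrix times the estimation error. The same sum removes the matrix inverse and the bases from the Jacobian. Thus one identity supplies the linearization, the covariance formula and its consistent estimation.

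The algebraic ingredients are classical. Polynomial projectors come from the primary decomposition theorem (Hoffman and Kunze, 1971; see also Bossoney and Troyanov, 2026). Jameson (1968) solves Sylvester's equation by telescoping and the Cayley–Hamilton theorem, and Kressner (2014) treats matrix divided differences in general. Preferring an exact identity to an expansion is in the spirit of Davis and Kahan (1970). Our cancellation of the generalized inverse is standard (Rao and Mitra, 1971). The contribution is the proof assembled from these ideas. Apart from textbook linear algebra, it needs only continuity of eigenvalues and the Slutsky and continuous mapping theorems.

## 2. Setup

### 2.1. Framework for invariant subspaces

Fix $p=q+r$ with $q,r\ge1$, and let $M$ be a real $p\times p$ matrix. Limits are taken as the sample size $T$ grows. Statements about estimated quantities are understood to hold on events whose probability tends to one. For the estimator, we make

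**Assumption 1.** $\sqrt T\operatorname{vec}(\hat M-M)\rightsquigarrow N(0,\Omega)$ with $\Omega$ positive definite, and $\hat\Omega\to_p\Omega$.

This is what Simons (2023) draws from his sampling model. Here $\hat M$ need not be a sample mean. The subspace of interest is $\operatorname{col}R_I$ in

**Assumption 2.** There is a real nonsingular $R=[R_I\ \ R_J]$, with $R_I$ of size $p\times q$ and $L=[L_I\ \ L_J]:=R^{-\top}$, such that
$$
L^\top MR=\begin{bmatrix}\Lambda_I&\Lambda_{IJ}\\0&\Lambda_J\end{bmatrix},\tag{2.1}
$$
and the spectra $\mathcal L_I$ of $\Lambda_I$ and $\mathcal L_J$ of $\Lambda_J$ are disjoint.

Writing $P:=R_IL_I^\top$, we have
$$
MR_I=R_I\Lambda_I,\qquad L_J^\top M=\Lambda_JL_J^\top,\qquad I_p-P=R_JL_J^\top.\tag{2.2}
$$

Eigenvalues are continuous: if $A_n\to A$, the eigenvalues of $A_n$, counted with algebraic multiplicity, can be numbered so as to converge to those of $A$ (Horn and Johnson, 2013, Appendix D). Hence $q$ eigenvalues of $\hat M$ converge in probability to those of $\Lambda_I$, and the others to those of $\Lambda_J$. Each group is closed under conjugation. We specify the sample analogues in

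**Assumption 3.**

1. The real matrices $\hat R$, $\hat L=\hat R^{-\top}$ and $\hat M$ satisfy (2.1) with hats, and $\hat\Lambda_I$ carries the $q$ eigenvalues of $\hat M$ nearest to $\mathcal L_I$.
2. $\hat P:=\hat R_I\hat L_I^\top=O_p(1)$.

This places no restriction on the model, since an ordered real Schur form satisfies both parts. Part 2 is also automatic when $\hat\Lambda_{IJ}=0$ (Lemma 1 below), and when $\hat R\to_pR$, as in the original proof. Some condition on the free complement $\hat R_J$ is unavoidable: for $p=2$, the choice $\hat R_J=R_I$ would make the estimated Jacobian below vanish.

For a given $p\times m$ matrix $\upsilon_\perp$ of rank $m$, the null hypothesis is
$$
H_0:\ \upsilon_\perp^\top R_I=0.\tag{2.3}
$$

### 2.2. Singular subspaces

For the companion test, we replace Assumptions 2 and 3 by

**Assumption 4.** $M$ is $p\times l$ of rank $q<p$, with reduced singular value decomposition $M=U_I\Sigma_IV_I^\top$ and distinct nonzero singular values $\sigma_1,\dots,\sigma_q$.

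Hats then denote the leading $q$ singular values and vectors of $\hat M$. Distinctness is implicit in Simons (2023), whose Jacobian contains the numbers $(\sigma_i^2-\sigma_j^2)^{-1}$.

## 3. Hypothesis tests

We now state the tests and their limits. The proofs are in Appendix B. Put
$$
S:=\Lambda_I^\top\otimes I_r-I_q\otimes\Lambda_J,\qquad
B:=(L_I\otimes\upsilon_\perp^\top R_J)\,S^{-1}(R_I^\top\otimes L_J^\top).\tag{3.1}
$$
Let $\hat B$ be the sample analogue of $B$, and let $\hat\Omega_W:=\hat B\hat\Omega\hat B^\top$. By $A^+$ we mean any matrix with $AA^+A=A$. For the Wald statistic
$$
\hat W:=T\operatorname{vec}(\upsilon_\perp^\top\hat P)^\top\,\hat\Omega_W^+\,\operatorname{vec}(\upsilon_\perp^\top\hat P),
$$
the main result is

**Theorem 1** (Simons, 2023, Theorem 1). *Under Assumptions 1–3 and $H_0$, $\hat W\rightsquigarrow\chi^2_{qm}$.*

Both diagonal blocks may be defective or singular, $\Lambda_{IJ}$ is arbitrary, and no gap between the moduli of the eigenvalues is required.

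*Remark 1.* If $\upsilon_\perp$ has redundant columns, the theorem holds with $m=\operatorname{rk}\upsilon_\perp$. The theorem also covers the hypothesis that the $k\le q$ independent columns of a matrix $\upsilon$ lie in $\operatorname{col}R_I$. That hypothesis reads $\upsilon^\top L_J=0$, which is (2.3) for $M^\top$ with the basis $[L_J\ \ L_I]$. The corresponding statistic has $rk$ degrees of freedom.

For singular subspaces, the estimated Jacobian of Simons (2023) has the form
$$
\hat B_{\rm SVD}=\hat\Sigma_I^{-1}\hat V_I^\top\otimes\upsilon_\perp^\top(I_p-\hat U_I\hat U_I^\top)+(I_q\otimes\upsilon_\perp^\top\hat U_I)\,\hat Q.
$$
The entries of $\hat Q$ are polynomials in the entries of $\hat U_I,\hat\Sigma_I,\hat V_I$ and in the $(\hat\sigma_i^2-\hat\sigma_j^2)^{-1}$, $i\ne j$. We use only that $\hat Q=O_p(1)$, and obtain

**Theorem 2** (Simons, 2023, Theorem 2). *Under Assumptions 1 and 4, if $\upsilon_\perp^\top U_I=0$, then*
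$$
T\operatorname{vec}(\upsilon_\perp^\top\hat U_I)^\top(\hat B_{\rm SVD}\hat\Omega\hat B_{\rm SVD}^\top)^+\operatorname{vec}(\upsilon_\perp^\top\hat U_I)\rightsquigarrow\chi^2_{qm}.
$$

### 3.1. Coefficients of basis vectors

Let subscripts 1 and 2 select the first $r$ and the last $q$ rows of a $p\times q$ matrix. If $R_{I,2}$ is nonsingular, the subspace has coordinates $D^\top:=R_{I,1}R_{I,2}^{-1}$. Define
$$
B_D:=\big(R_{I,2}^{-\top}\otimes[I_r\ \ {-D^\top}]R_J\big)\,S^{-1}(R_I^\top\otimes L_J^\top).
$$
For the sample analogues $\hat D$ and $\hat B_D$, we have

**Theorem 3** (Simons, 2023, Theorems 3 and 4). *Under Assumptions 1–3, if $R_{I,2}$ is nonsingular, then*
$$
\sqrt T\operatorname{vec}(\hat D^\top-D^\top)\rightsquigarrow N(0,B_D\Omega B_D^\top).
$$
*The covariance is positive definite and $\hat B_D\hat\Omega\hat B_D^\top$ estimates it consistently. In particular, the $t$-statistic of each entry of $\hat D$, centered at its true value, is asymptotically $N(0,1)$.*

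## 4. Jacobians and polynomials

For a polynomial $\varphi(x)=\sum_k\varphi_kx^k$ and square matrices $Y,Z$, define the divided difference
$$
\varphi[Y,Z]:=\sum_{i,j\ge0}\varphi_{i+j+1}\,(Y^i)^\top\otimes Z^j.
$$
This is a finite sum. For polynomials of bounded degree it is jointly continuous in $Y$, $Z$ and the coefficients. For any conformable $X$, telescoping gives
$$
XY^k-Z^kX=\sum_{i+j=k-1}Z^j(XY-ZX)Y^i.
$$
Multiplying by $\varphi_k$, summing over $k$ and vectorizing yields
$$
\operatorname{vec}\{X\varphi(Y)-\varphi(Z)X\}=\varphi[Y,Z]\operatorname{vec}(XY-ZX).\tag{4.1}
$$
We apply this identity to the polynomials of

**Lemma 1** (Separating polynomial). *Let Assumptions 2 and 3.1 hold and let $\hat M\to_pM$. There are real polynomials $h,\hat h$ of degree less than $p$ such that*
$$
h(\Lambda_I)=\hat h(\hat\Lambda_I)=I_q,\qquad h(\Lambda_J)=\hat h(\hat\Lambda_J)=0,
$$
*and $\hat h\to_ph$ coefficientwise. In particular, if $\hat\Lambda_{IJ}=0$, then $\hat P=\hat h(\hat M)\to_ph(M)$.*

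The first use of (4.1) gives

**Lemma 2** (Jacobian). *The matrix $S$ is nonsingular with inverse $h[\Lambda_I,\Lambda_J]$, and*
$$
S^{-1}(R_I^\top\otimes L_J^\top)=(R_I^\top\otimes L_J^\top)\,h[M,M],\tag{4.2}
$$
$$
B=\big(P^\top\otimes\upsilon_\perp^\top(I_p-P)\big)\,h[M,M].\tag{4.3}
$$
*The same identities hold for the sample analogues.*

Both lemmas are proved in Appendix A. We illustrate them in

**Example 1.** Let $\Lambda_I=\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]$ and let $\Lambda_J=0$ be scalar, so that $S=\Lambda_I^\top$. Then $h(x)=2x-x^2$, and $h[\Lambda_I,\Lambda_J]=2I_2-\Lambda_I^\top$ is indeed $S^{-1}$. Adding $\epsilon$ to the lower left entry of $\Lambda_I$ moves its eigenvalues by $\pm\sqrt\epsilon$. This sensitivity does no harm, because our proof uses no rate of convergence for the eigenvalues or for $\hat h$.

## 5. Conclusion

The tests of Simons (2023) can be justified without perturbation theory. Identity (4.1), applied to the two diagonal blocks, evaluates the Jacobian. Applied to $\hat M$ and $M$, it linearizes the statistic without a remainder. As in the original tests, the dimension is fixed. The higher-order bounds and network convergence rates of that paper are separate results, which we have not revisited.

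## References

Andrews, D. W. K. (1987). Asymptotic results for generalized Wald tests. *Econometric Theory* 3, 348–358.

Bossoney, S. and M. Troyanov (2026). A direct polynomial approach to spectral decomposition. arXiv:2607.20218.

Davis, C. and W. M. Kahan (1970). The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis* 7, 1–46.

Duffy, J. A. and J. R. Simons (2020). The cointegrated VAR without unit roots: representation theory and asymptotics. arXiv:2002.08092.

Greenbaum, A., R.-C. Li and M. L. Overton (2020). First-order perturbation theory for eigenvalues and eigenvectors. *SIAM Review* 62, 463–482.

Hoffman, K. and R. Kunze (1971). *Linear Algebra* (2nd ed.). Prentice-Hall.

Horn, R. A. and C. R. Johnson (2013). *Matrix Analysis* (2nd ed.). Cambridge University Press.

Jameson, A. (1968). Solution of the equation $AX+XB=C$ by inversion of an $M\times M$ or $N\times N$ matrix. *SIAM Journal on Applied Mathematics* 16, 1020–1023.

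Kato, T. (1995). *Perturbation Theory for Linear Operators* (reprint of 2nd ed.). Springer.

Kressner, D. (2014). Bivariate matrix functions. *Operators and Matrices* 8, 449–466.

Rao, C. R. and S. K. Mitra (1971). *Generalized Inverse of Matrices and Its Applications*. Wiley.

Simons, J. R. (2023). Hypothesis testing on invariant subspaces of non-diagonalizable matrices with applications to network statistics. arXiv:2303.18233. Theorem numbers refer to the version dated 8 October 2025.

Sun, J.-G. (1991). Perturbation expansions for invariant subspaces. *Linear Algebra and its Applications* 153, 85–97.

Tyler, D. E. (1981). Asymptotic inference for eigenvectors. *Annals of Statistics* 9, 725–736.

# Appendices

**Organization.** Appendix A proves the two lemmas, and Appendix B.1 proves Theorem 1. Appendix B.2 treats the companion results and is not needed for Theorem 1.

## Appendix A. Linear algebra for Section 4: Jacobians and polynomials

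*Proof of Lemma 1.* The characteristic polynomials $f$ of $\Lambda_I$ and $g$ of $\Lambda_J$ are coprime. The equation
$$
af+bg=1,\qquad\deg a<r,\quad\deg b<q,
$$
is a real $p\times p$ linear system for the coefficients of $a$ and $b$. It is nonsingular, because $af+bg=0$ forces $f\mid b$, hence $b=0$ and $a=0$. Put $h:=bg=1-af$. By the Cayley–Hamilton theorem, $h(\Lambda_J)=0$ and $h(\Lambda_I)=I_q$.

Construct $\hat h$ in the same way from $\hat\Lambda_I$ and $\hat\Lambda_J$. Continuity of eigenvalues gives $\hat f\to_pf$ and $\hat g\to_pg$. The matrix of the sample system therefore converges to the nonsingular one above, so its solution converges and $\hat h\to_ph$. If $\hat\Lambda_{IJ}=0$, then $\hat h(\hat M)=\hat R\operatorname{diag}(I_q,0)\hat L^\top=\hat P$. ∎

*Proof of Lemma 2.* With $(\varphi,Y,Z)=(h,\Lambda_I,\Lambda_J)$, identity (4.1) reads $\operatorname{vec}X=h[\Lambda_I,\Lambda_J]\,S\operatorname{vec}X$ for every $r\times q$ matrix $X$. Hence $S^{-1}=h[\Lambda_I,\Lambda_J]$. Now (4.2) holds term by term, since $R_I\Lambda_I^i=M^iR_I$ and $\Lambda_J^jL_J^\top=L_J^\top M^j$ by (2.2). Substituting (4.2) in (3.1) gives (4.3). We used only (2.2) and Lemma 1, so the argument also applies with hats. ∎

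## Appendix B. Proofs for Section 3: Hypothesis tests

### B.1. Distribution of the Wald statistic

*Proof of Theorem 1.* Define
$$
\hat X:=\hat h(\hat M)R_I,\qquad z:=\sqrt T\operatorname{vec}(\upsilon_\perp^\top\hat X),\qquad C:=(R_I^\top\otimes\upsilon_\perp^\top)\,h[M,M].
$$

*Step 1: the limit of $z$.* Under $H_0$ we have $\upsilon_\perp^\top\hat h(M)R_I=\upsilon_\perp^\top R_I\hat h(\Lambda_I)=0$. Hence (4.1) with $(\varphi,X,Y,Z)=(\hat h,I_p,\hat M,M)$ gives
$$
\begin{aligned}
z&=\sqrt T\operatorname{vec}\big(\upsilon_\perp^\top\{\hat h(\hat M)-\hat h(M)\}R_I\big)\\
&=(R_I^\top\otimes\upsilon_\perp^\top)\,\hat h[\hat M,M]\,\sqrt T\operatorname{vec}(\hat M-M)\ \rightsquigarrow\ N(0,C\Omega C^\top).
\end{aligned}
$$
Under $H_0$ we also have $\upsilon_\perp^\top=\upsilon_\perp^\top R_JL_J^\top$. So $\upsilon_\perp^\top R_J$ has rank $m$, and by (4.2),
$$
C=(I_q\otimes\upsilon_\perp^\top R_J)\,S^{-1}(R_I^\top\otimes L_J^\top).\tag{B.1}
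$$
All three factors have full row rank. Thus $C\Omega C^\top$ is positive definite of order $qm$.

*Step 2: a common factor.* We have $\hat X\to_ph(M)R_I=R_I$, so $\hat X$ has rank $q$. Moreover, $\hat L_J^\top\hat X=\hat h(\hat\Lambda_J)\hat L_J^\top R_I=0$. The columns of $\hat X$ are therefore a basis of $\ker\hat L_J^\top=\operatorname{col}\hat P$, and
$$
\hat P=\hat XF^\top,\qquad F^\top:=(\hat X^\top\hat X)^{-1}\hat X^\top\hat P=O_p(1),\qquad\operatorname{rk}F=q.
$$
In particular, $\upsilon_\perp^\top\hat P=(\upsilon_\perp^\top\hat X)F^\top\to_p0$. Put $K:=F\otimes I_m$, which has full column rank. Using the sample version of (4.3), we obtain
$$
\sqrt T\operatorname{vec}(\upsilon_\perp^\top\hat P)=Kz,\qquad\hat B=K\hat C,
$$
where
$$
\hat C:=\big(\hat X^\top\otimes\upsilon_\perp^\top(I_p-\hat P)\big)\,\hat h[\hat M,\hat M]\to_pC.
$$

*Step 3: cancellation.* The matrix $\hat\Xi:=\hat C\hat\Omega\hat C^\top\to_pC\Omega C^\top$ is nonsingular, and $\hat\Omega_W=K\hat\Xi K^\top$. In the defining equation
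$$
K\hat\Xi K^\top\,\hat\Omega_W^+\,K\hat\Xi K^\top=K\hat\Xi K^\top,
$$
cancel $K$ on the left and $K^\top$ on the right. This gives $K^\top\hat\Omega_W^+K=\hat\Xi^{-1}$. By Step 1,
$$
\hat W=z^\top\hat\Xi^{-1}z\rightsquigarrow\chi^2_{qm}.\qquad∎
$$

For the redundant columns of Remark 1, write $\upsilon_\perp^\top=A\upsilon_0^\top$ with $A$ and $\upsilon_0$ of full column rank $m$. The same proof applies with $\upsilon_0$ in the definitions of $z,C,\hat C$ and with $K=F\otimes A$.

### B.2. Singular subspaces and basis vectors

*Proof of Theorem 2.* Apply the last statement of Lemma 1 to $MM^\top$ and $\hat M\hat M^\top$, with orthonormal eigenbases and $\mathcal L_I=\{\sigma_i^2\}$. It shows that the $i$th left singular vectors satisfy $\hat u_i\hat u_i^\top\to_pu_iu_i^\top$. So there is a random diagonal sign matrix $\Theta$ with $\hat U_I\Theta\to_pU_I$, and then $\hat V_I\Theta=\hat M^\top\hat U_I\Theta\hat\Sigma_I^{-1}\to_pV_I$.

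Since $\upsilon_\perp^\top M=0$, we have exactly
$$
\upsilon_\perp^\top\hat U_I\Theta=\upsilon_\perp^\top(\hat M-M)\hat V_I\Theta\hat\Sigma_I^{-1}.
$$
Hence $z:=\sqrt T\operatorname{vec}(\upsilon_\perp^\top\hat U_I\Theta)\rightsquigarrow N(0,C\Omega C^\top)$, where now $C:=\Sigma_I^{-1}V_I^\top\otimes\upsilon_\perp^\top$ has full row rank $qm$.

Put $K:=\Theta\otimes I_m=K^{-1}$ and $\hat C:=K\hat B_{\rm SVD}$. Then $\sqrt T\operatorname{vec}(\upsilon_\perp^\top\hat U_I)=Kz$ and $\hat B_{\rm SVD}=K\hat C$. Also $\hat C\to_pC$, because $\upsilon_\perp^\top\hat U_I\to_p0$ and $\hat Q=O_p(1)$. Step 3 completes the proof. ∎

*Proof of Theorem 3.* Take $\upsilon_\perp^\top=[I_r\ \ {-D^\top}]$, which satisfies $H_0$, and use the notation of Appendix B.1. By Step 2, $\hat X$ and $\hat R_I$ have the same column space and $\hat X_2\to_pR_{I,2}$. Therefore $\hat D^\top=\hat X_1\hat X_2^{-1}$, and so $\hat D^\top-D^\top=\upsilon_\perp^\top\hat X\hat X_2^{-1}$. By (B.1), $B_D=(R_{I,2}^{-\top}\otimes I_r)C$, which has full row rank. Step 1 gives
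$$
\sqrt T\operatorname{vec}(\hat D^\top-D^\top)=(\hat X_2^{-\top}\otimes I_r)\,z\rightsquigarrow N(0,B_D\Omega B_D^\top).
$$
Finally, $[I_r\ \ {-\hat D^\top}]\hat P=0$, so the sample version of (4.2) yields
$$
\hat B_D=\big([\hat D\ \ I_q]\otimes[I_r\ \ {-\hat D^\top}]\big)\,\hat h[\hat M,\hat M].
$$
The same formula holds without hats, whence $\hat B_D\to_pB_D$. The limit of the $t$-statistics follows from Slutsky's theorem. ∎
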